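# Generalized Method of Moments with a Corrupted Majority: A List-Decoding Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust versions of the Generalized Method of Moments (GMM) tolerate a small fraction of corrupted samples. We ask how many corrupted samples each genuine sample can outvote if the estimator may return a short list of candidates. The answer is the signal-to-noise ratio $F$ of the Jacobian: the squared least singular value of its mean, divided by its largest directional variance. With $\eta<F$ outliers per genuine sample, a list of size about $(1+\eta)/(1-\eta/F)$ suffices, and for any fixed relative margin we compute it in polynomial time. With $\eta\ge F+1/2$, the list must grow with the dimension, even for noiseless linear moments and unlimited computation. Our list size is asymptotically tight, and at a fixed margin our error has optimal order whenever outliers are the majority. The moments may be overidentified and need not be gradients of a loss. We apply the result to linear and logistic instrumental variables regression on clustered data.

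## 1 Introduction

Economic data are often pooled from firms, regions or online sources that do not all follow the same model. The population of interest may be a minority of the pool, with the rest made up of other latent types, faulty records or strategic reports. An analyst would like to recover the parameter of that minority without modelling everyone else.

Many such parameters are defined by moment conditions
$$\mathbb E[g(w^*)]=0,\qquad g:\mathbb R^d\to\mathbb R^p,$$
and estimated by GMM [Han82]. The main example is instrumental variables (IV) regression, with $g(w)=Z(Y-X^Tw)$. Rohatgi and Syrgkanis [RS21] gave an efficient GMM estimator that withstands a corrupted fraction of order $(\lambda/L)^4$. Here $\lambda$ bounds the least singular value of the mean Jacobian from below, and $L^2$ bounds the directional second moments of the Jacobian.

**List-decodable estimation.** Suppose only an $\alpha$ fraction of the samples is genuine. If $\alpha\le1/2$, no single estimate can be trusted, since the outliers may imitate another parameter. The usual remedy is to output a list, of size independent of the dimension, that contains one good estimate [BBV08, CSV17]. For mean estimation this is possible at every $\alpha>0$. We show that for moment conditions it is possible only up to a threshold, and we locate that threshold.

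**Our contribution.** Let $\Lambda^2$ bound the directional *variance* of the genuine Jacobians, and let $\sigma^2$ bound the directional second moment of $g(w^*)$. Put
$$F=\frac{\lambda^2}{\Lambda^2},\qquad \eta=\frac{1-\alpha}{\alpha}.$$
For scalar IV regression, $F=(\mathbb E ZX)^2/\operatorname{Var}(ZX)$ is the strength of the instrument in a single sample. We prove the following.

- If $\eta\le(1-\kappa)F$ for a fixed $\kappa>0$, a polynomial-time algorithm outputs $O(1/\alpha)$ candidates, one of which has error $O(\sigma/(\lambda\sqrt\alpha))$ (Corollary 5.4).
- If $\eta\ge F+\min(F,1/2)$, there are noiseless instances with $d$ valid parameters arbitrarily far apart (Theorem 6.1).
- Below the threshold, our bound on the list size can be brought arbitrarily close to $1/(\alpha(1-\eta/F))$. This is attained asymptotically whenever $\eta/F\to1-1/t$ for an integer $t\ge2$ (Theorems 5.3 and 6.1).

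So each genuine sample outvotes $F$ corrupted ones, up to an additive $1/2$, whether or not computation is limited. We do not resolve the remaining window, and our running time is exponential in a polynomial of $1/\kappa$.

**Techniques and Relation to [RS21].** The algorithm of [RS21] extends Sever [DKK+19]. It filters the moments and a Jacobian-vector product, and works in successively smaller balls. We keep the shrinking balls, but its filters rely on a genuine majority.

There is a second obstacle. The variance bound is a maximum over pairs of directions. It contains the $2\to4$ norm as a special case, which is NP-hard to compute [BBH+12]. We therefore cannot ask a convex program to select samples that satisfy it.

Our program imposes no variance or rank condition on the Jacobians. It gives each sample a weight $\pi_i$ and its own copy of the parameter, and ties the copies to a common ellipsoid of small trace. A copy may stray from the centre in proportion to $\sqrt{1/\pi_i-1}$. We then maximize $\sum_i\log\pi_i$. Optimality forces the average of $1/\pi_i-1$ over the genuine samples to be at most $\eta$. Jacobian noise therefore displaces the average genuine copy by at most $\sqrt{\eta/F}$ times the current radius, which is a contraction exactly when $\eta<F$. The same program lets us discard redundant candidates without ever verifying one.

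Several ingredients have precedents. Per-sample parameters in a trace-bounded ellipsoid come from [CSV17]. Spreading the weights of a relaxation so that they cover the inliers is the idea of [KKK19, RY20]. The objective is the empirical likelihood [Owe88, QL94], and its optimality condition is known as proportional fairness [Kel97]. Shortening a list by bounding overlaps is standard [DKS18] and rests on Johnson's argument [Joh62]. Alternating refinement with pruning appears in [DKK+25].

**Further related work.** Zhang and Singer [ZS26] give a reweighting algorithm for robust GMM that returns a single estimate. The framework of [CSV17] allows a corrupted majority, but needs convex per-sample losses and a bound on gradient noise over the whole parameter set. IV moments are not gradients, and their noise grows with the distance from $w^*$.

The closest results concern least squares with batches of independent observations. Das et al. [DJKS23] obtain $O(1/\alpha^2)$ candidates from batches of size about $\log^2(1/\alpha)/\alpha$. For that problem, this is our sufficient condition up to constant and logarithmic factors. Smaller batches suffice when higher moments are certifiably bounded [DKK+25]. We know of no earlier list-decoding algorithm or threshold for general moment conditions.

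## 2 Preliminaries

We write $\mathbb E_I$ and $\operatorname{Var}_I$ for the mean and variance over a uniformly random index $i\in I$. Vector norms are Euclidean, $\mathrm{Id}$ is the identity, and $\sigma_{\min}(A)=\min_{\|v\|=1}\|Av\|$. The Jacobian $\nabla g(w)$ is a $p\times d$ matrix. The ball of radius $R_0$ about the origin is $B$. As is customary, we treat explicit convex programs with semidefinite constraints as exactly solvable in polynomial time and do not track bit precision.

**Outline.** Section 3 gives the model. Section 4 introduces the convex program, and Section 5 builds the algorithm from it. Section 6 contains the lower bounds and Section 7 the applications. Proofs are in the appendices.

## 3 List-Decodable GMM Model

The input consists of continuously differentiable moments $g_1,\dots,g_n:\mathbb R^d\to\mathbb R^p$ and parameters $\alpha\in(0,1)$, $\lambda,\Lambda,\sigma,R_0>0$ and $L_g\ge0$. Our assumption is deterministic.

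**Assumption 3.1.** There are a set $I\subseteq[n]$ with $|I|\ge\alpha n$ and a point $w^*\in B$ such that, for all unit vectors $u,v$ and all $w\in B$:

- **Strong identifiability.** $\sigma_{\min}(\mathbb E_I\nabla g_i(w^*))\ge\lambda$.
- **Jacobian variance.** $\operatorname{Var}_I(u^T\nabla g_i(w^*)v)\le\Lambda^2$.
- **Noise.** $\mathbb E_I(u^Tg_i(w^*))^2\le\sigma^2$.
- **Lipschitz Jacobian.** $\mathbb E_I\big(u^T(\nabla g_i(w)-\nabla g_i(w^*))v\big)^2\le L_g^2\|w-w^*\|^2$.

We call any such pair $(I,w^*)$ a *solution*. An instance may have many, and our guarantees apply to each.

Through Section 5, suppose $\eta<F$, that is, $\alpha>1/(1+F)$. Fix a solution and a tuning parameter $\omega$ with $1/(1+F)<\omega<\alpha$. Define
$$\gamma=1-\sqrt{\frac{1-\omega}{\omega F}}\in(0,1),\qquad \beta=\frac\gamma{20},\qquad \tau=\beta\lambda\sqrt\omega,\qquad r_{\min}=\frac\sigma\tau .$$
We also require the stability condition
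$$L_gR_0\le\gamma\lambda\sqrt\omega/40.\tag{1}$$

For affine moments, $L_g=0$ and (1) is void. The assumption of [RS21] then implies ours with $\Lambda=L$, our $\sigma^2$ being their $\sigma^2L$. Centring the Jacobian bound is what allows $F>1$. For nonlinear moments we ask more than they do: our Lipschitz condition is in mean square, and (1) has an extra factor of order $\gamma\sqrt\omega$.

Given a centre $c\in B$, we linearize and write
$$A_i=\nabla g_i(c),\quad \bar A=\mathbb E_IA_i,\quad x^*=w^*-c,\quad D=\|x^*\|,\quad \xi_i=g_i(c)+A_ix^*.$$
Linearizing costs little (proof in Appendix A).

**Lemma 3.2.** *Let $c\in B$, $r\ge r_{\min}$ and $\Lambda'=\Lambda+\tau$. For all unit $u,v$:*

1. *$\sigma_{\min}(\bar A)\ge(1-\beta)\lambda$.*
2. *$\operatorname{Var}_I(u^TA_iv)\le\Lambda'^2$, and $\Lambda'\sqrt{(1-\omega)/\omega}\le(1-\gamma+\beta)\lambda$.*
3. *$\mathbb E_I(u^T\xi_i)^2\le\tau^2(r+2D)^2$.*

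## 4 The Reweighting Program

Fix $c\in B$ and $r\ge r_{\min}$. The variables are weights $\pi_i\in[0,1]$, vectors $z_i,m\in\mathbb R^d$, and a symmetric matrix $M$. Abbreviate $y_i=\pi_ig_i(c)+A_iz_i$. Let $\mathcal K(c,r)$ be the set defined by
$$\sum_{i=1}^n\pi_i=\alpha n,\qquad \operatorname{tr}M\le r^2,\qquad \|z_i\|\le r\pi_i\quad(i\in[n]),\tag{P1}$$
$$\begin{pmatrix}1&\pi_i&m^T\\ \pi_i&\pi_i&z_i^T\\ m&z_i&M\end{pmatrix}\succeq0\quad(i\in[n]),\tag{P2}$$
$$\sum_{i=1}^n\frac{y_iy_i^T}{\pi_i}\preceq16\,\alpha n\,\tau^2r^2\,\mathrm{Id}.\tag{P3}$$
If $\pi_i=0$ then $y_i=0$, and we read the term in (P3) as zero. The set is compact. It is convex because $(y,\pi)\mapsto(u^Ty)^2/\pi$ is convex for every $u$.

For intuition, imagine a random solution. Then (P2) is the second-moment matrix of the constant $1$, the indicator that sample $i$ is genuine, and the displacement of the parameter from $c$. The point $c+z_i/\pi_i$ is sample $i$'s copy of the parameter.

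The program has three properties (proofs in Appendix B). First, it is feasible near a solution.

**Lemma 4.1.** *If $\|c-w^*\|\le r$, then $\mathcal K(c,r)$ contains a point with weights $\pi^*=(\alpha n/|I|)\mathbf 1_I$. It also contains a point with all weights positive.*

Second, at the empirical likelihood maximizer, the genuine copies point towards $w^*$ on average.

**Lemma 4.2.** *If $\|c-w^*\|\le r$, then every maximizer of $\sum_i\log\pi_i$ over $\mathcal K(c,r)$ satisfies*
$$\big\|c+\mathbb E_I[z_i/\pi_i]-w^*\big\|\le(1-\gamma/2)\,r.$$

Third, a distant centre cannot put much weight on the genuine samples.

**Lemma 4.3.** *If some point of $\mathcal K(c,r)$ has $\mathbb E_I\pi_i\ge\omega$, then $\|c-w^*\|\le4r/\gamma$.*

## 5 The Iterated-GMM-List Algorithm

We cannot compute the average in Lemma 4.2, because $I$ is unknown. However, every copy lies within $r$ of $c$, so a short move towards a random copy makes progress with noticeable probability.

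> **Algorithm 1: Step$(c,r)$**
> 1. If $\mathcal K(c,r)$ has no point with all weights positive, return $c$.
> 2. Maximize $\sum_i\log\pi_i$ over $\mathcal K(c,r)$.
> 3. Draw $i\in[n]$ uniformly. Return the projection of $c+(\gamma/2)z_i/\pi_i$ onto $B$.

Repeating this produces many candidates. We keep only those that can be supported by nearly disjoint weights.

> **Algorithm 2: Prune$(\mathcal C,r)$**
> 1. Go through the points $c\in\mathcal C$ in any order.
> 2. Search $\mathcal K(c,r)$ for a point whose weights satisfy $\langle\pi,\pi'\rangle\le\omega\alpha n$ for every stored vector $\pi'$. If there is one, keep $c$ and store $\pi$.
> 3. Return the kept points.

Put $q=\sqrt{1-\gamma^2/8}$ and $K=(1-\omega)/(\alpha-\omega)$. The proofs for this section are in Appendix C.

**Lemma 5.1.** *Let $c\in B$, $r\ge r_{\min}$ and $\|c-w^*\|\le r$. With probability at least $\alpha\gamma^2/8$, Step$(c,r)$ returns a point within $qr$ of $w^*$.*

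**Lemma 5.2.** *Let $\mathcal C\subseteq B$ be finite and $r\ge r_{\min}$. Prune$(\mathcal C,r)$ returns at most $K$ points. If $\mathcal C$ has a point within $r$ of $w^*$, the output has a point within $4r/\gamma$ of $w^*$.*

Let $H$ be the least integer with $q^H\le\gamma/8$. For a failure probability $\delta$, let $P=\lceil\log_2(2+R_0/r_{\min})\rceil$ and $W=\lceil(8/(\alpha\gamma^2))^H\ln(P/\delta)\rceil$.

> **Algorithm 3: Iterated-GMM-List**
> 1. Set $\mathcal L\leftarrow\{0\}$ and $R\leftarrow R_0$.
> 2. While $R\ge8r_{\min}/\gamma$:
>    - From each point of $\mathcal L$, run $W$ independent walks. A walk applies $c\leftarrow\text{Step}(c,q^tR)$ for $t=0,\dots,H-1$. Let $\mathcal C$ be the set of endpoints.
>    - Set $\mathcal L\leftarrow\text{Prune}(\mathcal C,\gamma R/8)$ and $R\leftarrow R/2$.
> 3. Return $\mathcal L$.

**Theorem 5.3.** *Let $1/(1+F)<\omega<\alpha$ and assume (1). Iterated-GMM-List returns at most $K=(1-\omega)/(\alpha-\omega)$ points. For each solution $(I,w^*)$, with probability at least $1-\delta$, one of them satisfies*
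$$\|\hat w-w^*\|\le\frac{160\,\sigma}{\gamma^2\lambda\sqrt\omega}.$$
*The running time is*
$$\operatorname{poly}\big(n,d,p,K,\log(1/\delta),\log(2+\lambda R_0/\sigma)\big)\cdot\big(2/(\alpha\gamma)\big)^{O(\gamma^{-2}\log(2/\gamma))}.$$

As $\omega$ decreases to $1/(1+F)$, the bound $K$ decreases to
$$K^*=\frac1{\alpha(1-\eta/F)}.$$
An intermediate choice of $\omega$ balances list size and error.

**Corollary 5.4.** *Let $\kappa\in(0,1)$. Suppose $\eta\le(1-\kappa)F$ and $L_gR_0\le\kappa\lambda\sqrt\alpha/240$. For a suitable $\omega$, the list has size at most $2/(\kappa\alpha)$ and the error is $O(\sigma/(\kappa^2\lambda\sqrt\alpha))$. For fixed $\kappa$, the time is polynomial in $n,d,p,1/\alpha,\log(1/\delta)$ and $\log(2+\lambda R_0/\sigma)$.*

For noiseless data any $\sigma>0$ is valid, so the time depends only polylogarithmically on the desired accuracy. For noisy data our error bound does not vanish as $\alpha\to1$, and [RS21] gives a better one when corruption is very rare.

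## 6 Lower Bounds

Suppose an instance has $k$ solutions whose parameters are more than $2\Delta$ apart. A list that approximates each within $\Delta$ needs $k$ entries. A randomized list that does so for each with probability $1-\delta$ has expected size at least $(1-\delta)k$. It therefore suffices to construct such instances (proof in Appendix D).

**Theorem 6.1.** *There are instances with affine moments that have the following properties.*

1. ***Threshold.*** *Let $\alpha$ be rational with $\eta\ge F+\min(F,1/2)$. For every $d$ and $R_0$, some noiseless instance with $p\le d+1$ has solutions at all of $R_0e_1,\dots,R_0e_d$.*
2. ***List size.*** *Fix an integer $t\ge2$ and let $k\to\infty$. For every $R_0$, some noiseless instance with $\alpha=t/k$ and $\eta/F\to1-1/t$ has solutions at all of $R_0e_1,\dots,R_0e_k$. Here $k=(1+o(1))K^*$.*
3. ***Error.*** *For rational $\alpha$ and any $d,\lambda,\Lambda,\sigma$ and $R_0\ge\sigma\sqrt\eta/\lambda$, some instance has $d$ solutions at mutual distance $\sigma\sqrt{2\eta}/\lambda$.*

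For $\alpha\le1/2$, the third part forces error $\Omega(\sigma/(\lambda\sqrt\alpha))$ on lists of dimension-independent size. It is essentially the mean estimation bound of [DKS18], included for completeness.

## 7 Applications

**Clustered IV linear and logistic regression.** A unit, such as a firm, reports observations $(X_t,Y_t,Z_t)_{t\le T}$, which may be arbitrarily dependent. Its moment is
$$g(w)=\frac1T\sum_{t=1}^TZ_t\big(Y_t-G(X_t^Tw)\big),$$
where $G$ is the identity or the logistic function. We draw $N$ genuine units independently from one distribution. An adversary inspects them and mixes in arbitrary units, for a total of $n\le N/\alpha$.

**Assumption 7.1.** For some $w^*\in B$ and all unit vectors $u,v,h$, a genuine unit satisfies (i) $\sigma_{\min}(\mathbb E\nabla g(w^*))\ge\lambda$, (ii) $\operatorname{Var}(u^T\nabla g(w^*)v)\le\Lambda^2$, and (iii) $\mathbb E(u^Tg(w^*))^2\le\sigma^2$. In the logistic case it also satisfies (iv) $\frac1T\sum_t\mathbb E[(u^TZ_t)^2(v^TX_t)^2(h^TX_t)^2]\le L_g^2$. In the linear case $L_g=0$.

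**Theorem 7.2.** *There are absolute constants $c,C>0$ for which the following holds. Suppose Assumption 7.1 holds, $\alpha\le1/2$, $\eta\le(1-\kappa)F$, and $L_gR_0\le c\kappa\lambda\sqrt\alpha$. Let $Q=pd$ in the linear case and $Q=pd^2$ in the logistic case, and let $N\ge C\kappa^{-6}Q\log(2Q)$. With probability $0.99$ over the genuine units, for every adversary, Iterated-GMM-List with suitable parameters returns $O(1/(\kappa\alpha))$ points. With probability $1-\delta$, one of them is within $O(\sigma/(\kappa^2\lambda\sqrt\alpha))$ of $w^*$. The running time is as in Corollary 5.4.*

The proof is in Appendix E.

**Latent classes.** If the observations within a unit are i.i.d. and each has Jacobian signal-to-noise ratio $F_1$, then $F=TF_1$. Suppose there are $k$ equally large hidden classes of units, each with its own coefficient vector and its own first stage. Given enough units, all $k$ vectors are approximated on one list as soon as $TF_1$ exceeds $k-1$ by a fixed factor. This condition on $T$ does not involve the dimension, so a single unit may be far too small to identify its own coefficients.

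Every affine moment is a clustered linear IV moment with $T=p$, so the instances of Theorem 6.1 have this form. They use dependence within units, and we do not claim that the condition on $T$ is necessary for independent observations.

## References

[BBH+12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC, 2012.

[BBV08] M.-F. Balcan, A. Blum, S. Vempala. A discriminative framework for clustering via similarity functions. STOC, 2008.

[CSV17] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[DJKS23] A. Das, A. Jain, W. Kong, R. Sen. Efficient list-decodable regression using batches. ICML, 2023.

[DKK+19] I. Diakonikolas, G. Kamath, D. Kane, J. Li, J. Steinhardt, A. Stewart. Sever: a robust meta-algorithm for stochastic optimization. ICML, 2019.

[DKK+25] I. Diakonikolas, D. Kane, S. Karmalkar, S. Liu, T. Pittas. Batch list-decodable linear regression via higher moments. arXiv:2503.09802, 2025.

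[DKS18] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC, 2018.

[Han82] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica*, 1982.

[Joh62] S. Johnson. A new upper bound for error-correcting codes. *IRE Transactions on Information Theory*, 1962.

[Kel97] F. Kelly. Charging and rate control for elastic traffic. *European Transactions on Telecommunications*, 1997.

[KKK19] S. Karmalkar, A. Klivans, P. Kothari. List-decodable linear regression. NeurIPS, 2019.

[Owe88] A. Owen. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 1988.

[QL94] J. Qin, J. Lawless. Empirical likelihood and general estimating equations. *Annals of Statistics*, 1994.

[RS21] D. Rohatgi, V. Syrgkanis. Robust generalized method of moments: a finite sample viewpoint. arXiv:2110.03070, 2021.

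[RY20] P. Raghavendra, M. Yau. List decodable learning via sum of squares. SODA, 2020.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[ZS26] L. Zhang, A. Singer. Robust moment-based estimation via spectral gradient reweighting. arXiv:2605.27718, 2026.

## A Omitted proofs from Section 3

**Proof of Lemma 3.2.** Let $w\in B$ and let $u,v$ be unit vectors. By the Lipschitz condition and (1), the root mean square over $I$ of $u^T(\nabla g_i(w)-\nabla g_i(w^*))v$ is at most $2L_gR_0\le\tau\le\beta\lambda$. This bounds both its mean and its standard deviation. Taking $w=c$ proves the first claim and the variance bound in the second.

The rest of the second claim follows from $\Lambda\sqrt{(1-\omega)/\omega}=(1-\gamma)\lambda$ and $\tau/\sqrt\omega=\beta\lambda$.

For the third claim, write
$$\xi_i=g_i(w^*)+\int_0^1\big(\nabla g_i(c)-\nabla g_i(c+tx^*)\big)x^*\,dt .$$
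Compare both Jacobians with $\nabla g_i(w^*)$ and apply Minkowski's inequality. The root mean square of $u^T\xi_i$ is at most $\sigma+2\tau D\le\tau(r+2D)$. ∎

## B Omitted proofs from Section 4

**Proof of Lemma 4.1.** Take any $\pi\in[0,1]^n$ with sum $\alpha n$, and set $z_i=\pi_ix^*$, $m=x^*$ and $M=x^*x^{*T}$. Then (P1) holds. The matrix in (P2) is the second-moment matrix of $(1,\chi,x^*)$ with $\chi\sim\text{Bernoulli}(\pi_i)$, so (P2) holds.

The left side of (P3) is $\sum_i\pi_i\xi_i\xi_i^T$. For $\pi=\pi^*$ it is at most $9\alpha n\tau^2r^2\,\mathrm{Id}$, by Lemma 3.2 and $D\le r$. Since (P3) is then strict, it also holds for $(1-s)\pi^*+s\alpha\mathbf 1$ with small $s>0$. ∎

**Common estimates.** Consider any point of $\mathcal K(c,r)$. Put $\tilde A_i=A_i-\bar A$, fix a unit vector $u$, and let $a_i=\tilde A_i^Tu$. The Schur complement of the top left entry in (P2) is
$$\begin{pmatrix}\pi_i(1-\pi_i)&(z_i-\pi_im)^T\\ z_i-\pi_im&M-mm^T\end{pmatrix}\succeq0 .$$
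Hence $M\succeq mm^T$, $\|m\|\le r$, and
$$|a_i^T(z_i-\pi_im)|\le\sqrt{\pi_i(1-\pi_i)}\,\sqrt{a_i^TMa_i}.\tag{2}$$
Lemma 3.2 gives $\mathbb E_Ia_ia_i^T\preceq\Lambda'^2\,\mathrm{Id}$. Together with $\operatorname{tr}M\le r^2$, (P3) and $|I|\ge\alpha n$, this yields
$$\mathbb E_I\,a_i^TMa_i\le\Lambda'^2r^2,\qquad \mathbb E_I\frac{(u^Ty_i)^2}{\pi_i}\le16\tau^2r^2.\tag{3}$$
Finally, by the definitions of $y_i$ and $\xi_i$,
$$A_i(z_i-\pi_ix^*)=y_i-\pi_i\xi_i.\tag{4}$$

**Proof of Lemma 4.2.** By compactness and Lemma 4.1, a maximizer exists and all its weights are positive. The derivative of the objective towards the feasible point with weights $\pi^*$ is nonpositive. That is, $\sum_i\pi_i^*/\pi_i\le n$, or
$$\mathbb E_I\frac1{\pi_i}\le\frac1\alpha\le\frac1\omega.\tag{5}$$

Let $x_i=z_i/\pi_i$. Divide (4) by $\pi_i$ and average over $I$. Since $\mathbb E_I\tilde A_i=0$,
$$\bar A(\mathbb E_Ix_i-x^*)=\mathbb E_I\frac{y_i}{\pi_i}-\mathbb E_I\xi_i-\mathbb E_I\tilde A_i(x_i-m).$$
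We bound each term in the direction $u$. By Cauchy–Schwarz, (3) and (5), the first is at most $4\tau r/\sqrt\omega=4\beta\lambda r$. By Lemma 3.2, the second is at most $3\tau r\le3\beta\lambda r$. By (2), Cauchy–Schwarz, (3) and (5), the third is at most
$$\sqrt{\mathbb E_I\Big(\frac1{\pi_i}-1\Big)}\;\sqrt{\mathbb E_I\,a_i^TMa_i}\le\sqrt{\frac{1-\omega}\omega}\,\Lambda'r\le(1-\gamma+\beta)\lambda r .$$
As $u$ was arbitrary and $\sigma_{\min}(\bar A)\ge(1-\beta)\lambda$,
$$\|\mathbb E_Ix_i-x^*\|\le\frac{1-\gamma+8\beta}{1-\beta}\,r\le(1-\gamma/2)\,r .$$
The last step uses $9\beta\le\gamma/2$. ∎

**Proof of Lemma 4.3.** Let $\rho=\mathbb E_I\pi_i\ge\omega$. Averaging (4) over $I$ and using $\mathbb E_I\tilde A_i=0$ gives
$$\bar A(\mathbb E_Iz_i-\rho x^*)=\mathbb E_Iy_i-\mathbb E_I\pi_i\xi_i-\mathbb E_I\tilde A_i(z_i-\pi_im)-\mathbb E_I(\pi_i-\rho)\tilde A_i(m-x^*).$$
By (P1), $\|\mathbb E_Iz_i\|\le\rho r$. So the left side has norm at least $(1-\beta)\lambda\rho(D-r)$.

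We have $\mathbb E_I\pi_i^2\le\rho$. Also, $\mathbb E_I\pi_i(1-\pi_i)$ and $\operatorname{Var}_I\pi_i$ are nonnegative and sum to $\rho(1-\rho)$. Apply Cauchy–Schwarz in each direction $u$, using (2), (3) and Lemma 3.2. The four terms on the right have norms at most
$$4\tau r\sqrt\rho,\qquad \tau(r+2D)\sqrt\rho,\qquad \Lambda'r\sqrt{\rho(1-\rho)},\qquad \Lambda'(r+D)\sqrt{\rho(1-\rho)}.$$
Dividing by $\lambda\rho$ and using $\rho\ge\omega$, we obtain
$$(1-\beta)(D-r)\le\beta(5r+2D)+(1-\gamma+\beta)(D+2r).$$
This rearranges to $(\gamma-4\beta)D\le(3-2\gamma+6\beta)r\le3r$. Since $\gamma-4\beta=4\gamma/5$, we get $D\le4r/\gamma$. ∎

## C Omitted proofs from Section 5

**Proof of Lemma 5.1.** Let $x_i=z_i/\pi_i$, so that $\|x_i\|\le r$. By Lemma 4.2, $\langle x^*,\mathbb E_Ix_i\rangle\ge D^2-(1-\gamma/2)Dr$. Since $D\le r$,
$$\mathbb E_I\Big\|x^*-\frac\gamma2x_i\Big\|^2\le(1-\gamma)D^2+\gamma\Big(1-\frac\gamma2\Big)Dr+\frac{\gamma^2r^2}4\le\Big(1-\frac{\gamma^2}4\Big)r^2\le q^4r^2.$$
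By Markov's inequality, at least a fraction $1-q^2=\gamma^2/8$ of the indices in $I$ have $\|x^*-(\gamma/2)x_i\|\le qr$. A uniform index in $[n]$ is one of these with probability at least $\alpha\gamma^2/8$. Projection onto $B$ does not increase the distance to $w^*\in B$. ∎

**Proof of Lemma 5.2.** Suppose $k\ge1$ vectors $\pi^{(1)},\dots,\pi^{(k)}$ are stored. Each lies in $[0,1]^n$ and has sum $\alpha n$. Therefore
$$\frac{(k\alpha n)^2}n\le\Big\|\sum_j\pi^{(j)}\Big\|^2\le k\alpha n+k(k-1)\omega\alpha n .$$
So $k\alpha\le1+(k-1)\omega$, which says $k\le K$.

Now let $c\in\mathcal C$ be within $r$ of $w^*$. If $c$ is kept, we are done. Otherwise the feasible weights $\pi^*$ of Lemma 4.1 failed the test, so some stored $\pi'$ has
$$\alpha n\,\mathbb E_I\pi_i'=\langle\pi^*,\pi'\rangle>\omega\alpha n.$$
By Lemma 4.3, the point kept with $\pi'$ is within $4r/\gamma$ of $w^*$. ∎

**Proof of Theorem 5.3.** The size bound follows from Lemma 5.2 and $K\ge1$. The loop runs at most $P$ times. Every radius passed to a subroutine is at least $\gamma R/8\ge r_{\min}$.

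We track the invariant that $\mathcal L$ contains a point within $R$ of $w^*$. It holds initially. Suppose it holds at the start of an iteration. By Lemma 5.1, a walk from that point ends within $q^HR\le\gamma R/8$ of $w^*$ with probability at least $(\alpha\gamma^2/8)^H$. So all $W$ walks fail with probability at most $\delta/P$.

If one walk succeeds, Lemma 5.2 leaves a point within $(4/\gamma)(\gamma R/8)=R/2$ of $w^*$, which restores the invariant. By a union bound, the invariant holds at termination with probability at least $1-\delta$. At that time
$$R<\frac{8r_{\min}}\gamma=\frac{160\,\sigma}{\gamma^2\lambda\sqrt\omega}.$$

The algorithm solves $O(PKWH)$ convex programs of size $\operatorname{poly}(n,d,p,K)$. The time bound follows from $H=O(\gamma^{-2}\log(2/\gamma))$ and $r_{\min}\ge\sigma/\lambda$. ∎

**Proof of Corollary 5.4.** Choose $\omega$ with $(1-\omega)/\omega=\eta/(1-\kappa/2)$. Then $\alpha/2\le\omega<\alpha$ and $K=2/(\kappa\alpha)$. Moreover $(1-\omega)/(\omega F)\le(1-\kappa)/(1-\kappa/2)\le1-\kappa/2$, so $\gamma\ge\kappa/4$. Condition (1) follows because $160\sqrt2<240$. Apply Theorem 5.3. ∎

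## D Proof of Theorem 6.1

Let $\nu=1/\eta$. Let $\zeta\in\mathbb R^d$ have independent coordinates, equal to $1$ with probability $\alpha$ and to $-\nu$ otherwise. Each coordinate has mean $0$ and variance $\nu$. Since $\alpha$ is rational, this is the uniform distribution on a finite multiset, which we use as the set of samples in parts 1 and 3. Let $I_j$ consist of the samples with $\zeta_j=1$, so that $|I_j|=\alpha n$.

**Part 1, when $\eta\ge F+1/2$.** Let $A$ have entries $A_{ll}=1$ and $A_{hl}=\zeta_h\zeta_l$ for $h\ne l$. Set $g(w)=\lambda(Aw-R_0\zeta)$.

On $I_j$ we have $Ae_j=\zeta$, so $g(R_0e_j)=0$. Also on $I_j$,
$$u^TAv=u^Tv+\sum_{l\ne j}(u_jv_l+u_lv_j)\zeta_l+\sum_{\substack{h<l\\ h,l\ne j}}(u_hv_l+u_lv_h)\zeta_h\zeta_l .\tag{6}$$
The random terms have mean zero and are mutually uncorrelated. In particular $\mathbb E_{I_j}A=\mathrm{Id}$, which gives strong identifiability.

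For unit $u,v$, write $|u_j|=\cos a$ and $|v_j|=\cos b$ with $a,b\in[0,\pi/2]$. The coefficient vector of the first sum has norm at most $\sin(a+b)$. That of the second has squared norm at most $2\sin^2a\sin^2b$. Put $x=\sin^2((a+b)/2)$. Then $\sin^2(a+b)=4x(1-x)$ and $\sin a\sin b\le x$. Since $\nu<2$, maximizing over $x$ gives
$$\operatorname{Var}_{I_j}(u^TAv)\le4\nu x(1-x)+2\nu^2x^2\le\frac{2\nu}{2-\nu}=\frac1{\eta-1/2}\le\frac1F .$$
So the Jacobian variance is at most $\lambda^2/F=\Lambda^2$, and each $(I_j,R_0e_j)$ is a solution.

**Part 1, when $\eta\ge2F$.** Index the $p=d+1$ moments by $0,\dots,d$. Let $Ae_l=\zeta_le_0+(1-\zeta_l)e_l$, and set $g(w)=\lambda(Aw-R_0e_0)$.

On $I_j$ we again have $g(R_0e_j)=0$. The columns of $\mathbb E_{I_j}A$ are $e_0$ and the $e_l$ with $l\notin\{0,j\}$, so they are orthonormal. Finally,
$$\operatorname{Var}_{I_j}(u^TAv)=\nu\sum_{l\ne j}v_l^2(u_0-u_l)^2\le2\nu\le\frac1F .$$

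**Part 2.** Take $d=p=k$ and one sample for each $t$-subset $S\subseteq[k]$. Form $A$ as in the first construction, with $\zeta$ replaced by $\mathbf 1_S$, and set $g(w)=Aw-R_0\mathbf 1_S$. Let $I_j=\{S:j\in S\}$. This is a $t/k$ fraction of the samples, and $g(R_0e_j)=0$ on it.

On $I_j$, the set $S'=S\setminus\{j\}$ is a uniform $(t-1)$-subset of $k-1$ elements. Identity (6) becomes $u^TAv=u^Tv+U+V$, where
$$U=\sum_{l\in S'}b_l,\qquad V=\sum_{h,l\in S',\,h\ne l}u_hv_l,$$
and $b=(u_jv_l+u_lv_j)_{l\ne j}$ has norm at most $1$.

We have $|\mathbb E_{I_j}U|\le t/\sqrt{k-1}$. Sampling without replacement does not increase the variance of a sum, so $\operatorname{Var}_{I_j}U\le(t-1)/(k-1)$. The sum $V$ has at most $t^2$ terms, and a given pair lies in $S'$ with probability at most $t^2/(k-1)^2$. By Cauchy–Schwarz, $\mathbb E_{I_j}V^2\le t^4/(k-1)^2$.

Thus each $(I_j,R_0e_j)$ is a solution with
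$$\lambda=1-\frac t{\sqrt{k-1}}-\frac{t^2}{k-1},\qquad \Lambda=\sqrt{\frac{t-1}{k-1}}+\frac{t^2}{k-1}.$$
So $F=(1+o(1))k/(t-1)$, while $\eta=(k-t)/t$. It follows that $\eta/F\to1-1/t$ and $K^*=(1+o(1))k$.

**Part 3.** Set $g(w)=\lambda w-\sigma\sqrt\eta\,\zeta$, whose Jacobian is constant. At $w_j=\sigma\sqrt\eta\,e_j/\lambda$,
$$\mathbb E_{I_j}(u^Tg(w_j))^2=\sigma^2\eta\nu\sum_{l\ne j}u_l^2\le\sigma^2.$$
So each $(I_j,w_j)$ is a solution, and the $w_j$ are at the stated distance. ∎

## E Proof of Theorem 7.2

We use the matrix Chernoff bound [Tro12]. Consider independent positive semidefinite $s\times s$ matrices of norm at most $b$, whose sum has expectation at most $\mu\,\mathrm{Id}$. For $\varepsilon\in(0,1]$, their sum has norm above $(1+\varepsilon)\mu$ with probability at most $s\exp(-\varepsilon^2\mu/(3b))$. The following consequence is standard.

**Lemma E.1.** *Let $\Gamma_1,\dots,\Gamma_N$ be i.i.d. positive semidefinite $s\times s$ matrices with finite mean $\Sigma$. Let $\varepsilon\in(0,1/3]$ and $N\ge C\varepsilon^{-3}s\log(2s)$ for a large absolute constant $C$. With probability $0.99$, some $I\subseteq[N]$ with $|I|\ge(1-\varepsilon)N$ has $\mathbb E_I\Gamma_i\preceq(1+3\varepsilon)\Sigma$.*

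*Proof.* Restrict to the range of $\Sigma$ and whiten, so that $\Sigma=\mathrm{Id}$. Let $I=\{i:\operatorname{tr}\Gamma_i\le2s/\varepsilon\}$. By Markov's inequality, each index is omitted with probability at most $\varepsilon/2$. So $|I|\ge(1-\varepsilon)N$ except with probability $e^{-\varepsilon N/6}$.

Apply the matrix Chernoff bound to $\Gamma_i\mathbf 1[i\in I]$. It gives $\sum_{i\in I}\Gamma_i\preceq(1+\varepsilon)N\,\mathrm{Id}$ except with probability $s\exp(-\varepsilon^3N/(6s))$. Finally, $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. ∎

**Proof of Theorem 7.2.** Let $J=\mathbb E\nabla g(w^*)$. For a genuine unit, put
$$V=\big(1,\ \operatorname{vec}(\nabla g(w^*)-J),\ g(w^*)\big),\qquad \Gamma=VV^T.$$
In the logistic case, append to $\Gamma$ the diagonal block $\frac1T\sum_tU_tU_t^T$, where $U_t=Z_t\otimes X_t\otimes X_t$. Then $\Gamma$ has dimension $O(Q)$. Apply Lemma E.1 with $\varepsilon$ a small constant multiple of $\kappa^2$, and let $I$ be the resulting set. We check Assumption 3.1.

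The Jacobian variance and noise conditions hold with $(1+3\varepsilon)\Lambda^2$ and $(1+3\varepsilon)\sigma^2$, directly from the lemma.

For identifiability, fix unit $u,v$ and let $f=u^T(\nabla g(w^*)-J)v/\Lambda$. Then $\mathbb Ef=0$ and $\mathbb Ef^2\le1$, so
$$1\pm2\sqrt\varepsilon\,\mathbb E_If\le\mathbb E_I(1\pm\sqrt\varepsilon f)^2\le(1+3\varepsilon)(1+\varepsilon).$$
Hence $|\mathbb E_If|\le3\sqrt\varepsilon$. Since $F\ge\eta\ge1$, we have $\Lambda\le\lambda$. Therefore $\sigma_{\min}(\mathbb E_I\nabla g_i(w^*))\ge(1-3\sqrt\varepsilon)\lambda$.

In the linear case the Jacobian does not depend on $w$. In the logistic case $G'$ is $1$-Lipschitz, so Jensen's inequality gives
$$\big(u^T(\nabla g(w)-\nabla g(w^*))v\big)^2\le\frac1T\sum_t\big\langle U_t,\ u\otimes v\otimes(w-w^*)\big\rangle^2 .$$
The appended block and condition (iv) then give the Lipschitz condition with constant $\sqrt2L_g$.

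Finally, $|I|\ge(1-\varepsilon)\alpha n$. Since $\eta\ge1$, replacing $\alpha$ by $(1-\varepsilon)\alpha$ multiplies $\eta$ by at most $1+3\varepsilon$. Altogether the ratio $\eta/F$ grows by a factor $1+O(\sqrt\varepsilon)$, so it stays below $1-\kappa/2$. None of this depends on the added units. Corollary 5.4, applied with the adjusted parameters and margin $\kappa/2$, completes the proof. ∎
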